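\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Three, five, or unboundedly many fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cook, Hammerlindl and Tucker found a class of $C^1$ functions, closed under composition, whose members fix either an interval or at most three points. We determine every set of continuous functions whose compositions with each other and with affine functions have boundedly many components of fixed points. The optimal bound is always one, three or five. For every other set, the largest number of components grows at least linearly with the length of the composition. The classification extends to maps of $\R^d$.
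\end{abstract}

\maketitle

\section*{Lead paragraph}

{\bfseries
An increasing function with negative Schwarzian derivative and no critical points has at most three fixed points. This fact and its link with cross-ratios are classical; see \cite{MS} and \cite{BM}. \cite{CHT} extended it to their nowhere coexpanding $C^1$ functions, where an interval of fixed points may also occur. Converse results are known for groups with boundedly many fixed points \citep{Akh, BCT}, and \cite{AST} obtain many periodic points in generic smooth semigroups under conditions involving the Schwarzian derivative. Here we prove a converse which needs no inverses, smoothness or genericity. Among classes of continuous functions that contain the affine functions and are closed under composition, there is a largest one in which the theorem of Cook, Hammerlindl and Tucker holds, and it includes the ReLU function. Exactly one other maximal class admits a bound, and that bound is five. Any set of functions contained in neither class generates arbitrarily many fixed points, at a rate at least linear in the number of functions composed. Section \ref{sec:examples} shows that this rate is optimal.
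}

\section{Statement of main results}

Let $\A$ be a set of continuous functions from $\R$ to $\R$. A {\bf network} of {\bf depth} $n \geq 0$ over $\A$ is a composition
\[ g = A_n \circ f_n \circ A_{n-1} \circ \cdots \circ A_1 \circ f_1 \circ A_0, \]
where each $f_i$ lies in $\A$ and each $A_i$ is affine. Write $\fix(g)$ for the set of fixed points of $g$. Let $N_n(\A)$ be the supremum, over all networks $g$ of depth at most $n$, of the number of connected components of $\fix(g)$.

Two classes of functions govern the size of $N_n(\A)$. The {\bf core} of a continuous, weakly monotone function $f : \R \to \R$ is the open interval
\[ J_f \coloneqq \{ x \in \R : \inf f < f(x) < \sup f \}. \]
The function is constant on each component of $\R \setminus J_f$. We call it a {\bf ramp} if it is injective on $J_f$. Using the cross-ratio
\[ [a,b,c,d] \coloneqq \frac{(b-a)(d-c)}{(d-a)(c-b)}, \]
let $\F_-$ be the set of ramps $f$ such that
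\begin{equation} \label{eq:def}
[f(a), f(b), f(c), f(d)] \leq [a,b,c,d] \quad \text{for all } a<b<c<d \text{ in } J_f,
\end{equation}
and let $\F_+$ be the set of ramps satisfying the reverse inequality. Affine functions belong to both classes. The subscript records the sign of the Schwarzian derivative in the smooth case.

\cite{CHT} call a $C^1$ function without critical points {\bf nowhere coexpanding} if
\[ \chi_f(x,y) \coloneqq f'(x) f'(y) \left( \frac{x-y}{f(x)-f(y)} \right)^2 \]
is at most one for all $x \neq y$. Their main theorem says that the fixed point set of such a function is a closed interval or has at most three elements. By Lemma \ref{lem:chi} below, these functions are precisely the $C^1$ members of $\F_-$ without critical points. Their theorem is therefore contained in the first two cases of the following classification.

\begin{theorem} \label{thm:main}
Let $\A$ be any set of continuous functions from $\R$ to $\R$.
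\begin{enumerate}
\item If every member of $\A$ is affine, then $N_n(\A) = 1$ for all $n$.
\item If $\A \subset \F_-$ and some member is not affine, then the fixed point set of every network is a closed interval or has at most three elements, and $N_n(\A) = 3$ for all $n \geq 2$.
\item If $\A \subset \F_+$ and $\A \not\subset \F_-$, then $N_n(\A) = 5$ for all $n \geq 2$.
\item If $\A \not\subset \F_-$ and $\A \not\subset \F_+$, then there is $c = c(\A) > 0$ such that $N_n(\A) \geq cn$ for all $n$.
\end{enumerate}
\end{theorem}

Section \ref{sec:bounded} treats the first three cases by cross-ratio arguments of a classical kind. Most of the work lies in case (4), which occupies Sections \ref{sec:ramps} and \ref{sec:folds}. One consequence is that $\F_-$ is the full extent of the three fixed point phenomenon.

\begin{theorem} \label{thm:maximal}
Let $\mathcal S$ be a set of continuous functions from $\R$ to $\R$ which contains the affine functions and is closed under composition. Then $\mathcal S \subset \F_-$ if and only if, for every $f \in \mathcal S$, the set $\fix(f)$ is a closed interval or has at most three elements. If the members of $\mathcal S$ are differentiable, this is also equivalent to the existence of any uniform bound on the number of components of $\fix(f)$.
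\end{theorem}

\cite{CHT} raise the question of what their theory means for neural networks in higher dimensions. Networks and the numbers $N_n(\A)$ are defined in the same way for maps of $\R^d$, using all affine maps of $\R^d$. A {\bf ridge map} is a composition $\gamma \circ \phi \circ \pi$, where $\pi : \R^d \to \R$ and $\gamma : \R \to \R^d$ are non-constant affine maps and the {\bf profile} $\phi : \R \to \R$ is continuous and monotone. Section \ref{sec:higher} shows that every bound in higher dimensions comes from dimension one.

\begin{theorem} \label{thm:higher}
Let $\A$ be a set of continuous maps from $\R^d$ to $\R^d$, where $d \geq 2$. If some member of $\A$ is neither affine nor a ridge map, then $N_n(\A) \geq 2^n$. Otherwise $N_n(\A) = N_n(\mathcal P)$, where $\mathcal P$ consists of a profile for each non-affine member of $\A$. In particular, $\sup_n N_n(\A) \in \{1,3,5,\infty\}$ in every dimension.
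\end{theorem}

\section{Fixed points in the two classes} \label{sec:bounded}

This section first proves the upper bounds in Theorem \ref{thm:main}. It then relates the two classes to $\chi_f$, and uses this relation to show that the bounds are attained.

\begin{proposition} \label{prop:upper}
Each of $\F_-$ and $\F_+$ is closed under composition. If $f \in \F_-$, then $\fix(f)$ is a closed interval or has at most three elements. If $f \in \F_+$, then $\fix(f)$ has at most five components.
\end{proposition}

We use the classical formula
\begin{equation} \label{eq:liouville}
\log \big( 1 + [a,b,c,d] \big) = \int_a^b \!\! \int_c^d \frac{dy \, dx}{(y-x)^2}, \qquad a<b<c<d.
\end{equation}
It shows that the cross-ratio is strictly increasing in $b$ and $d$, and strictly decreasing in $a$ and $c$. Note also that a ramp is injective on the closure $\overline{J_f}$ of its core, and that \eqref{eq:def} and its reverse extend to $\overline{J_f}$ by continuity.

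\begin{lemma} \label{lem:four}
If $f \in \F_- \cup \F_+$ fixes four points $a<b<c<d$ of $\overline{J_f}$, then it fixes every point of $[a,d]$.
\end{lemma}

\begin{proof}
Let $x$ lie in one of the three gaps between these points. As $f$ is strictly increasing on $[a,d]$, the point $f(x)$ lies in the same gap. Substitute $x$ in the quadruple first for the left endpoint of the gap, and then for the right endpoint. The two resulting cross-ratios are strictly monotone in $x$, in opposite directions. So either \eqref{eq:def} or its reverse gives both $f(x) \leq x$ and $f(x) \geq x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $f$ and $g$ be ramps. If $x \notin J_f$ or $f(x) \notin J_g$, then $g(f(x))$ is an extreme value of $g \circ f$. Hence
\begin{equation} \label{eq:core}
J_{g \circ f} \subset J_f \cap f^{-1}(J_g),
\end{equation}
and $g \circ f$ is a ramp. Since $[d,c,b,a] = [a,b,c,d]$, the defining inequalities pass to compositions whatever the orientations of $f$ and $g$.

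A non-increasing function has at most one fixed point, so let $f \in \F_- \cup \F_+$ be non-decreasing and non-constant. By Lemma \ref{lem:four}, the set $\fix(f) \cap \overline{J_f}$ is an interval or has at most three elements. Each of the at most two components of $\R \setminus J_f$ contains at most one fixed point. This gives the bound five.

Now let $f \in \F_-$ have fixed points $a<b<c<d$. Then $b, c \in J_f$. Let $a'$ and $d'$ be the points of $\overline{J_f}$ nearest to $a$ and $d$. We have $a \leq a' < b$ and $c < d' \leq d$, with $f(a') = a$ and $f(d') = d$. Thus $[a,b,c,d] \leq [a',b,c,d']$ by \eqref{eq:def}, which forces $a' = a$ and $d' = d$. Lemma \ref{lem:four} therefore applies to any four fixed points of $f$, and $\fix(f)$ is a closed interval.
\end{proof}

In the next lemma, $x$ and $y$ range over distinct points of $J_f$ at which $f$ has a finite derivative.

\begin{lemma} \label{lem:chi}
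Let $f$ be a ramp. Then $f \in \F_+$ if and only if $\chi_f(x,y) \geq 1$ for all $x, y$. If $f$ is locally absolutely continuous on $J_f$, then $f \in \F_-$ if and only if $\chi_f(x,y) \leq 1$ for all $x,y$.
\end{lemma}

\begin{proof}
We may assume that $f$ is non-decreasing. For $x<y$, the quotient of $[f(x),f(b),f(c),f(y)]$ by $[x,b,c,y]$ tends to $\chi_f(x,y)$ as $b \downarrow x$ and $c \uparrow y$. So both conditions are necessary. For sufficiency, \eqref{eq:liouville} gives
\begin{align*}
\log \big( 1 + [f(a),f(b),f(c),f(d)] \big)
&= \int_a^b \!\! \int_c^d \frac{df(y) \, df(x)}{(f(y)-f(x))^2} \\
&\geq \int_a^b \!\! \int_c^d \frac{\chi_f(x,y)}{(y-x)^2} \, dy \, dx,
\end{align*}
with equality when $f$ is absolutely continuous on $[a,d]$.
\end{proof}

Say that a function {\bf changes sign $k$ times} if there are points $z_0 < \cdots < z_k$ at which its values are non-zero and alternate in sign. A continuous function $g$ has {\bf $k$ crossings} if $g - \id$ changes sign $k$ times. In that case $\fix(g)$ has at least $k$ components. We say that $g$ has the {\bf pattern} $(-,+,-,+)$ if $g - \id$ takes these signs at points $x_0<x_1<x_2<x_3$ and $g$ is strictly increasing on $[x_0,x_3]$. The pattern $(+,-,+,-)$ is defined likewise.

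For a ramp $f$ and points $x<y$ of $J_f$, put
\begin{equation} \label{eq:double}
h(t) \coloneqq \frac{f(x + t(y-x)) - f(x)}{f(y) - f(x)}, \qquad g(t) \coloneqq 1 - h(1 - h(t)).
\end{equation}
This symmetrisation is taken from the proof of Theorem 2 of \cite{CHT}. The function $g$ is a network of depth two which fixes $0$ and $1$ and is strictly increasing on a neighbourhood of $[0,1]$. If $J_f \neq \R$, then the non-decreasing function $h$ is bounded on one side, and so $g$ is bounded.

\begin{lemma} \label{lem:pattern}
Let $f$ be a ramp. If $f \notin \F_-$, then $x$ and $y$ can be chosen so that the network $g$ in \eqref{eq:double} has the pattern $(-,+,-,+)$. If $f \notin \F_+$, they can be chosen so that it has the pattern $(+,-,+,-)$.
\end{lemma}

\begin{proof}
Assume that $f$ is non-decreasing. If $f$ is differentiable at $x$ and $y$, then $g'(0) = g'(1) = h'(0)h'(1) = \chi_f(x,y)$. When $f \notin \F_+$, Lemma \ref{lem:chi} lets us make this number less than one. The pattern $(+,-,+,-)$ then appears at $-\delta, \delta, 1-\delta, 1+\delta$ for small $\delta>0$. When $f \notin \F_-$ is locally absolutely continuous on $J_f$, we can make it greater than one, which gives the opposite pattern.

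In the remaining case, the measure $df$ has a non-zero singular part on $J_f$. By the theorem of de la Vall\'ee Poussin \citep[Chapter IV]{Saks}, $f' = +\infty$ almost everywhere with respect to this singular part. As $df$ has no atoms, there are two such points $x<y$. For these, $g'(0) = g'(1) = +\infty$, and $g$ has the pattern $(-,+,-,+)$.
\end{proof}

\begin{lemma} \label{lem:corner}
If $f \in \F_+$ is not affine, then $J_f \neq \R$, and $f$ is not differentiable at any finite endpoint of $J_f$.
\end{lemma}

\begin{proof}
Assume that $f$ is non-decreasing, and suppose $J_f = \R$. For fixed $b<c$, we have $[-r,b,c,r] \to \infty$ as $r \to \infty$, so the cross-ratio of the images also tends to infinity. Any ordered quadruple satisfies $[a,b,c,d] \leq \min(b-a,d-c)/(c-b)$. Hence $f$ is unbounded above and below. Letting $d \to \infty$ in the reverse of \eqref{eq:def} now gives
\[ \frac{f(b)-f(a)}{f(c)-f(b)} \geq \frac{b-a}{c-b}, \]
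so $f$ is concave. Letting $a \to -\infty$ instead shows that $f$ is convex. Thus $f$ is affine, a contradiction.

If $a$ is a finite left endpoint of $J_f$, then the reverse of \eqref{eq:def}, with $c$ and $d$ fixed, bounds $(f(b)-f(a))/(b-a)$ away from zero as $b \downarrow a$. The left derivative at $a$ is zero. A right endpoint is treated symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, cases (1)--(3)]
Case (1) is clear, and Proposition \ref{prop:upper} gives the upper bounds in the other two cases.

In case (2), take a non-affine $f \in \A$. If $f \notin \F_+$, then Lemma \ref{lem:pattern} gives a network of depth two with three crossings. If $f \in \F_+$, then any network $g$ as in \eqref{eq:double} is bounded, by Lemma \ref{lem:corner}. Evaluating at $-r,0,1,r$ for large $r$ shows that $2g - \frac12$ has three crossings.

In case (3), take $f \in \A \setminus \F_-$. Lemmas \ref{lem:pattern} and \ref{lem:corner} give a bounded network $g$ of depth two with the pattern $(-,+,-,+)$. Since $g - \id$ is positive near $-\infty$ and negative near $+\infty$, it has five crossings.
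\end{proof}

\section{Combining the two patterns} \label{sec:ramps}

The aim of this section is to show that the two patterns of Lemma \ref{lem:pattern} together force linear growth.

\begin{proposition} \label{prop:growth}
Suppose that $g_1$ and $g_2$ are networks of depth two over $\A$ with the patterns $(-,+,-,+)$ and $(+,-,+,-)$ respectively. Then there is $c>0$ such that $N_n(\A) \geq cn$ for all $n$.
\end{proposition}

The proof has two parts. We first move the fixed points of $g_1$ and $g_2$ to places where these functions have some regularity. We then stretch the interval between two fixed points to a whole line, on which the network is nearly a translation at each end. Suitable long compositions of such maps can be followed up to a bounded error, and we make one oscillate about the identity by more than this error.

The regularity comes from the following result, which is the case of degree one of a theorem of \cite{ABLP}.

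\begin{lemma} \label{lem:ablp}
If a continuous function on a compact interval agrees with each affine function at only finitely many points, then it is convex or concave on some subinterval.
\end{lemma}

Call a fixed point $p$ of $g$ {\bf simple} if $g(x) = p + \mu (x-p) + O((x-p)^2)$ as $x \to p$, where $\mu > 0$ and $\mu \neq 1$.

\begin{lemma} \label{lem:simple}
Suppose $N_2(\A) < \infty$. If a network $g$ of depth two has one of the two patterns at $x_0 < \cdots < x_3$, then some network of depth two has the same pattern at the same points, and has finitely many fixed points in $K \coloneqq [x_0,x_3]$, all of them simple.
\end{lemma}

\begin{proof}
For a strictly increasing affine function $A$, the zeros of $g - A$ are the fixed points of the network $A^{-1} \circ g$, so they form at most $N_2(\A)$ components. Any other affine function agrees with $g$ at most once in $K$. It follows that every subinterval of $K$ contains a smaller interval on which $g$ is convex or concave: either $g$ is affine on a smaller interval, or Lemma \ref{lem:ablp} applies.

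Let $\mathcal U$ be the open set of strictly increasing affine functions $A$ such that $g - A$ and $g - \id$ have the same signs at $x_0, \ldots, x_3$. Choose $A \in \mathcal U$ to maximise the number $k$ of sign changes of $\psi \coloneqq g - A$ on $K$, and let $z_0 < \cdots < z_k$ exhibit them. By maximality we may take $z_0 = x_0$ and $z_k = x_3$. Choose $\eps>0$ so that $|\psi(z_i)| \geq \eps$ for all $i$, and so that $A + E \in \mathcal U$ for every affine $E$ with $|E| < \eps$ on $K$. Put
\[ \eta \coloneqq \frac{\eps}{3(x_3-x_0)}, \qquad K_i \coloneqq \{ x \in [z_{i-1},z_i] : |\psi(x)| \leq \eps/2 \}. \]

Suppose $\psi(z_{i-1}) < 0 < \psi(z_i)$. We claim that
\begin{equation} \label{eq:transverse}
\psi(v) - \psi(u) \geq \eta (v-u) \quad \text{for all } u<v \text{ in } K_i.
\end{equation}
If this fails for some $u<v$, let $E$ be the affine function of slope $\eta$ whose graph passes through the midpoint of the chord from $(u,\psi(u))$ to $(v,\psi(v))$. Then $|E| \leq \eps/2 + \eps/3$ on $K$, so $\psi - E$ has the sign of $\psi$ at every $z_j$. Moreover, $\psi - E$ is positive at $u$ and negative at $v$. It thus changes sign $k+2$ times, contrary to the choice of $A$. When $\psi(z_{i-1}) > 0 > \psi(z_i)$, the same argument proves \eqref{eq:transverse} for $-\psi$.

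Consequently $\psi$ maps each compact set $K_i$ homeomorphically onto $[-\eps/2,\eps/2]$. Let $p_i$ be the inverse map. For $|t| < \eps/2$, the solutions of $\psi = t$ in $K$ are exactly $p_1(t), \ldots, p_k(t)$. By shrinking $k$ times, we find a non-degenerate compact interval $V \subset (-\eps/2,\eps/2)$ such that $g$ is convex or concave on a neighbourhood of each $p_i(V)$. At almost every $p \in p_i(V)$ we then have
\[ g(x) = g(p) + g'(p)(x-p) + O((x-p)^2). \]
Here $g'(p) > 0$, because $g$ is strictly increasing and convex or concave near $p$. Also $g'(p)$ differs from the slope of $A$, by \eqref{eq:transverse}. The function $\psi$ is Lipschitz on $p_i(V)$, so it sends the exceptional points to a null set. For almost every $t \in V$, the network $(A+t)^{-1} \circ g$ therefore has the required properties.
\end{proof}

For the second part, let $\HH$ be the set of increasing homeomorphisms $G$ of $\R$ for which there are numbers $\alpha(G)$ and $\beta(G)$ with
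\[ G(t) = \begin{cases} t + \alpha(G) + O(e^{t}) & \text{as } t \to -\infty, \\ t + \beta(G) + O(e^{-t}) & \text{as } t \to +\infty. \end{cases} \]
This is a group, and $\alpha, \beta : \HH \to \R$ are homomorphisms. We call $G \in \HH$ a {\bf drift} if $\alpha(G) > 0$, $\beta(G) > 0$, and $G(t) > t$ for all $t$. The {\bf ratio} of a drift is $\beta(G)/\alpha(G)$. The involution of $\HH$ given by
\[ G^*(t) \coloneqq -G^{-1}(-t) \]
reverses the order of compositions, exchanges $\alpha$ with $\beta$, and sends drifts to drifts.

The next lemma is the usual bounded distortion estimate, written in these coordinates.

\begin{lemma} \label{lem:error}
Given a finite set of drifts and $R \geq 0$, there is $C$ such that every composition $W$ of these drifts satisfies
\begin{align*}
|W(t) - t - \beta(W)| &\leq C \quad \text{for } t \geq -R, \\
|W^{-1}(t) - t + \alpha(W)| &\leq C \quad \text{for } t \leq R.
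\end{align*}
\end{lemma}

\begin{proof}
There are $\delta, C_0 > 0$ such that each $G$ in the set satisfies $G(t) \geq t + \delta$ and $|G(t) - t - \beta(G)| \leq C_0 e^{-t}$ for $t \geq -R$. Summing along the orbit of $t$ gives the first inequality with $C = C_0 e^R/(1 - e^{-\delta})$. The second is the first applied to $W^*$.
\end{proof}

In the next two lemmas, $T,B,P,Q$ are elements of $\HH$ such that
\begin{equation} \label{eq:four}
T \text{ and } B^{-1} \text{ are drifts}, \qquad \alpha(P) > 0 > \beta(P), \qquad \alpha(Q) < 0 < \beta(Q).
\end{equation}
A {\bf word} is a composition of copies of $T,B,P,Q$, with no inverses allowed.

\begin{lemma} \label{lem:ratio}
Among the words there are drifts of arbitrarily small ratio and drifts of arbitrarily large ratio.
\end{lemma}

\begin{proof}
Put $\lambda \coloneqq -\beta(P)$. Choose $R>0$ so that $P(t) > t$ for $t \leq -R$ and $P(t) \leq t - \lambda/2$ for $t \geq R$. We claim that for some $C'$,
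\begin{equation} \label{eq:P}
P^k(t) \geq t - k \lambda - C' \quad \text{for all } t \geq -R \text{ and } k \geq 0.
\end{equation}
Let $j \geq 0$ be the least index such that $P^j(t) < R$ or $j = k$. The points $t, \ldots, P^{j-1}(t)$ lie in $[R,\infty)$ and are at least $\lambda/2$ apart. The errors $P(s) - s + \lambda = O(e^{-s})$ at these points therefore have a uniformly bounded sum, so $P^j(t) \geq t - k\lambda - C''$ for a constant $C''$. The orbit never leaves $[-R,\infty)$, so if $j<k$ then $P^k(t) \geq P^j(t) - 2R$. This proves \eqref{eq:P}.

Fix $0<\theta<1$. For a large integer $m$, let $k \coloneqq \lfloor (1-\theta) m \beta(T)/\lambda \rfloor$ and $G \coloneqq P^k \circ T^m$. Then
\[ \alpha(G) \geq m \alpha(T), \qquad \theta m \beta(T) \leq \beta(G) \leq \theta m \beta(T) + \lambda. \]
For $t \leq -R$ we have $G(t) > P^k(t) \geq t$. For $t \geq -R$, Lemma \ref{lem:error} and \eqref{eq:P} give $G(t) \geq t + \theta m \beta(T) - C - C'$, which exceeds $t$ once $m$ is large. So $G$ is a drift. Its ratio is as small as we wish if $\theta$ is small and $m$ is large.

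This argument used only the conditions on $T$ and $P$ in \eqref{eq:four}, and $T^*$ and $Q^*$ satisfy those conditions. Hence there are drifts $(Q^*)^k \circ (T^*)^m = (T^m \circ Q^k)^*$ of arbitrarily small ratio. The corresponding words $T^m \circ Q^k$ are drifts of arbitrarily large ratio.
\end{proof}

\begin{lemma} \label{lem:words}
There is an integer $L$ such that, for every $k \geq 1$, some word of length at most $Lk$ has $k$ crossings.
\end{lemma}

\begin{proof}
Let $\kappa$ be the ratio of the drift $U \coloneqq B^{-1}$, and consider the homomorphism $\Delta \coloneqq \beta - \kappa \alpha$. By Lemma \ref{lem:ratio}, there are words $T_-$ and $T_+$ which are drifts and satisfy $\Delta(T_-) < 0 < \Delta(T_+)$. Let $C$ be the constant of Lemma \ref{lem:error} for $\{T_-,T_+,U\}$ and $R=0$.

Consider any composition $W = W_r \circ \cdots \circ W_1$ of these three drifts. For $0 \leq j \leq r$, put $V_j \coloneqq W_j \circ \cdots \circ W_1$ and $s_j \coloneqq V_j^{-1}(0)$, so that $0 = s_0 > s_1 > \cdots > s_r$. By Lemma \ref{lem:error}, the point $s_j$ is within $C$ of $-\alpha(V_j)$, and $W(s_j) = W_r \circ \cdots \circ W_{j+1}(0)$ is within $C$ of $\beta(W) - \beta(V_j)$. Thus
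\begin{equation} \label{eq:track}
|W(s_j) - \kappa s_j - \beta(W) + \Delta(V_j)| \leq (1+\kappa) C.
\end{equation}

Apply this first to $W = U^m$. Here $\Delta(V_j) = 0$, and consecutive points $s_j$ are at most $\sup |U - \id|$ apart. Since $U^m$ is increasing, there is $C_1$, independent of $m$, such that
\begin{equation} \label{eq:U}
|U^m(s) - \kappa s - m \beta(U)| \leq C_1 \quad \text{for } U^{-m}(0) \leq s \leq 0.
\end{equation}

Next let $W$ be any composition of $T_-$ and $T_+$ with $\Delta(W) \geq 0$, and set
\[ m \coloneqq \left\lceil \frac{\beta(W) + 2 \kappa C}{\beta(U)} \right\rceil. \]
Then $m \alpha(U) \geq \beta(W)/\kappa + 2C \geq \alpha(W) + 2C$, and so
\[ U^{-m}(0) \leq -m\alpha(U) + C \leq -\alpha(W) - C \leq s_r. \]
Hence \eqref{eq:U} applies at each of the points $s_j$ associated with $W$. Comparing it with \eqref{eq:track}, we obtain
\begin{equation} \label{eq:compare}
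|W(s_j) - U^m(s_j) + \Delta(V_j)| \leq M, \qquad 0 \leq j \leq r,
\end{equation}
where $M \coloneqq (1+3\kappa) C + C_1 + \beta(U)$ does not depend on $W$.

Finally, build $W$ from $2k+1$ blocks. Apply $T_+$ repeatedly until $\Delta(V_j) > M$, then apply $T_-$ until $\Delta(V_j) < -M$, and continue alternately. The last block uses $T_+$, so $\Delta(W) > 0$. The lengths of the blocks are bounded independently of $k$, so both $r$ and $m$ are $O(k)$. By \eqref{eq:compare}, the numbers $W(s_j) - U^m(s_j)$ alternate in sign as $j$ runs through the ends of the blocks. The function $B^m \circ W - \id$ has the same sign as $W - U^m$ everywhere, so the word $B^m \circ W$ has $2k$ crossings.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
The sequence $N_n(\A)$ is non-decreasing and at least one, so we may assume $N_2(\A) < \infty$. By Lemma \ref{lem:simple}, we may also assume that $g_1$ and $g_2$ have finitely many fixed points, all simple, in the intervals carrying their patterns. These fixed points are alternately repelling and attracting. For $g_1$, the first three, $p_1<p_2<p_3$, are repelling, attracting and repelling. For $g_2$, the first three, $q_1<q_2<q_3$, are attracting, repelling and attracting.

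Let $g$ be $g_1$ or $g_2$, and let $p<q$ be two of its listed fixed points. Conjugating $g$ by the increasing affine function which takes $[p,q]$ to $[0,1]$ gives a network $h$ of depth two that restricts to an increasing homeomorphism of $[0,1]$. With $\Lambda(x) \coloneqq \log (x/(1-x))$, simplicity of $p$ and $q$ gives
\[ \Lambda(h(x)) - \Lambda(x) = \begin{cases} \log g'(p) + O(x) & \text{as } x \downarrow 0, \\ -\log g'(q) + O(1-x) & \text{as } x \uparrow 1. \end{cases} \]
So $\Lambda \circ h \circ \Lambda^{-1}$ lies in $\HH$, with $\alpha = \log g'(p)$ and $\beta = -\log g'(q)$.

Let $T$, $B$ and $P$ arise in this way from $g_1$ on $[p_1,p_2]$, $[p_2,p_3]$ and $[p_1,p_3]$, and let $Q$ arise from $g_2$ on $[q_1,q_3]$. Since $g_1 > \id$ on $(p_1,p_2)$ and $g_1 < \id$ on $(p_2,p_3)$, the conditions \eqref{eq:four} hold. A word of length $\ell$ is conjugate by $\Lambda$ to the restriction to $(0,1)$ of a network of depth $2\ell$. Lemma \ref{lem:words} now gives $N_{2Lk}(\A) \geq k$ for all $k$, and so $N_n(\A) \geq n/(4L)$.
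\end{proof}

\section{Folds and plateaus} \label{sec:folds}

It remains to treat functions which are not ramps. Such a function either is not monotone, or is constant on a subinterval of its core. The first case is the standard horseshoe construction.

\begin{lemma} \label{lem:fold}
If a continuous function $f$ is not monotone, then $N_n(\{f\}) \geq 2^n$.
\end{lemma}

\begin{proof}
There are $a<b<c$ such that $f(b)$ is strictly above, or strictly below, both $f(a)$ and $f(c)$. Choose an affine $A$ so that $g \coloneqq A \circ f$ satisfies $g(a), g(c) < a$ and $g(b) > c$. We claim that there are $2^n+1$ ordered points of $[a,c]$ at which $g^n$ is alternately below $a$ and above $c$. For $n=1$, take $a,b,c$. Given such points $z_0 < \cdots < z_{2^n}$, the intermediate value theorem provides ordered preimages of $z_0, \ldots, z_{2^n}$ in $(a,b)$ and of $z_{2^n-1}, \ldots, z_0$ in $(b,c)$. These serve for $n+1$. Thus $g^n$ has $2^n$ crossings.
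\end{proof}

For the second case we prescribe the heights of $n$ plateaus, pull back to find their positions, and look for a configuration in which heights and positions agree. The idea is that of Thurston's pullback map; see Chapter II of \cite{MS}.

\begin{lemma} \label{lem:plateau}
If a continuous monotone function $f$ is not a ramp, then $N_n(\{f\}) \geq 2n-1$ for all $n \geq 1$.
\end{lemma}

\begin{proof}
After composing with affine functions, we may assume that $f$ is non-decreasing and $f^{-1}(0) = [1,2]$. For $0 \leq \eps \leq 1$, let
\[ f_\eps(x) \coloneqq f(x) + \eps \min(x-1,0) + \eps \max(x-2,0). \]
Let $\Omega$ be the arc $([0,1] \times \{3\}) \cup (\{0\} \times [2,3])$. Each $(a,b) \in \Omega$ defines a non-decreasing map of $[0,1]$ onto itself,
\begin{equation} \label{eq:window}
x \mapsto \frac{f_\eps(a + (b-a)x) - f_\eps(a)}{f_\eps(b) - f_\eps(a)}.
\end{equation}
The denominator is at least $\min(f(3), -f(0)) > 0$, so this expression is jointly continuous in $\eps,a,b,x$. Fix $n$. By compactness there is $\delta>0$, independent of $\eps$, such that any composition of at most $n$ of these maps sends points at distance at most $\delta$ to points at distance less than $1/6$.

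Fix $\eps>0$. The map \eqref{eq:window} is then strictly increasing apart from a single plateau, whose length is at least $1/3$. As $(a,b)$ runs along $\Omega$ from $(1,3)$ to $(0,2)$, the height of the plateau increases strictly from $0$ to $1$. So for each $v \in [0,1]$ there is exactly one such map $h_v$ with its plateau at height $v$, and its parameters $(a,b)$ depend continuously on $v$.

Given $y = (y_1, \ldots, y_n)$ with $0<y_1<\cdots<y_n<1$, define $v_n, v_{n-1}, \ldots, v_1$ in turn by
\[ H_i(v_i) = y_i, \quad \text{where } H_i \coloneqq h_{v_n} \circ \cdots \circ h_{v_{i+1}} \text{ and } H_n \coloneqq \id. \]
By downward induction, the only values that $H_i$ takes more than once are $y_{i+1}, \ldots, y_n$. Hence $v_i$ is unique. Let $m_i$ be the midpoint of the plateau of $h_{v_i}$, and define $x_i$ by
\[ L_i(x_i) = m_i, \quad \text{where } L_i \coloneqq h_{v_{i-1}} \circ \cdots \circ h_{v_1} \text{ and } L_1 \coloneqq \id. \]
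Any solution satisfies $H_0(x_i) = y_i$. Two distinct solutions would be merged by the plateau of some $h_{v_j}$ with $j<i$, giving $H_0(x_i) = y_j$. So $x_i$ is unique as well. Being unique solutions in $[0,1]$ of equations which vary continuously, the points $v_i$ and $x_i$ depend continuously on $y$.

Since $L_i$ fixes $0$ and $1$, and $1/6 \leq m_i \leq 5/6$, the choice of $\delta$ shows that $[x_i - \delta, x_i + \delta] \subset [0,1]$. It also shows that $L_i$ maps this interval into the plateau of $h_{v_i}$, so $H_0$ equals $y_i$ there. As $H_0$ is non-decreasing, the point $(x_1,\ldots,x_n)$ lies in the compact convex set
\[ \Sigma \coloneqq \{ y \in [\delta, 1-\delta]^n : y_{i+1} - y_i \geq 2\delta \text{ for } 1 \leq i < n \}. \]
In particular $\Sigma$ is non-empty. By Brouwer's theorem, the map $y \mapsto (x_1, \ldots, x_n)$ has a fixed point in $\Sigma$. For this $y$, the function $H_0$ equals $y_i$ on $[y_i - \delta, y_i + \delta]$ for every $i$.

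Now let $\eps \to 0$ along a sequence for which $y$ converges in $\Sigma$ and the $n$ pairs of parameters converge in $\Omega$. In the limit we obtain $y \in \Sigma$ and a network $g$ of depth $n$ over $\{f\}$ which equals $y_i$ on $[y_i - \delta, y_i + \delta]$ for every $i$. Then $g - \id$ is positive at $y_i - \delta/2$ and negative at $y_i + \delta/2$, so $g$ has $2n-1$ crossings.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, case (4)]
If some member of $\A$ is not a ramp, apply Lemma \ref{lem:fold} or Lemma \ref{lem:plateau}. Otherwise $\A$ contains ramps $f_1 \notin \F_-$ and $f_2 \notin \F_+$, possibly equal. Lemma \ref{lem:pattern} supplies the two networks required by Proposition \ref{prop:growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maximal}]
If $\mathcal S \subset \F_-$, then Proposition \ref{prop:upper} gives the description of the fixed point sets. For the converse, note that every network over $\mathcal S$ belongs to $\mathcal S$. The description therefore gives $N_n(\mathcal S) \leq 3$ for all $n$, which excludes cases (3) and (4) of Theorem \ref{thm:main}. Any uniform bound excludes case (4), and differentiability excludes case (3) by Lemma \ref{lem:corner}.
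\end{proof}

\section{Higher dimensions} \label{sec:higher}

We deduce Theorem \ref{thm:higher} by restricting maps to lines. A {\bf slice} of $f : \R^d \to \R^d$ is a function $\pi \circ f \circ \gamma$, where $\gamma : \R \to \R^d$ and $\pi : \R^d \to \R$ are affine.

\begin{lemma} \label{lem:ridge}
If every slice of a continuous map $f$ is monotone, then $f$ is affine or a ridge map.
\end{lemma}

\begin{proof}
Assume that $f$ is not constant. Let $\pi$ be a linear functional for which $\psi \coloneqq \pi \circ f$ is not constant. Since $\psi$ is monotone on every line, the sets $\{\psi<t\}$ and $\{\psi \geq t\}$ are convex. For $\inf \psi < t < \sup \psi$, both are non-empty and the first is open, so it is an open half-space. These half-spaces are nested, so they have a common normal $w$. Hence $\psi(x) = \phi(\langle w,x \rangle)$ for a continuous monotone function $\phi$.

Suppose that two functionals $\pi_1$ and $\pi_2$ give non-parallel normals $w_1$ and $w_2$, with functions $\phi_1$ and $\phi_2$. Restrict to a two-dimensional subspace on which $s = \langle w_1,x \rangle$ and $t = \langle w_2,x \rangle$ are coordinates. The previous paragraph, applied to $\pi_1 + \pi_2$, gives
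\[ \phi_1(s) + \phi_2(t) = \phi_3(\mu s + \nu t), \]
and $\mu \nu \neq 0$ because $\phi_1$ and $\phi_2$ are not constant. It follows that $\phi_3(u+v) + \phi_3(0) = \phi_3(u) + \phi_3(v)$ for all $u, v$. So $\phi_3$ is affine, and so are $\phi_1$ and $\phi_2$. The normal of any other functional fails to be parallel to at least one of $w_1$ and $w_2$, and the same argument applies to it. Thus $f$ is affine.

Otherwise all the normals are parallel, and $f(x) = \Gamma(\langle w,x \rangle)$ for a curve $\Gamma$. For $r<s<t$, no linear functional separates $\Gamma(s)$ from the segment joining $\Gamma(r)$ to $\Gamma(t)$, so $\Gamma(s)$ lies on this segment. Hence $\Gamma$ moves monotonically along a line, and $f$ is a ridge map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
For continuous maps $F : X \to Y$ and $G : Y \to X$, the map $F$ restricts to a homeomorphism from $\fix(G \circ F)$ to $\fix(F \circ G)$. Let $\A'$ be the set of slices of members of $\A$. A network of positive depth over $\A'$ has the form $\pi \circ G \circ \gamma$, where $G$ is a network over $\A$ of the same depth. Its fixed point set is homeomorphic to that of the network $\gamma \circ \pi \circ G$. Thus $N_n(\A) \geq N_n(\A')$, and the first assertion follows from Lemmas \ref{lem:ridge} and \ref{lem:fold}.

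Now suppose that every member of $\A$ is affine or a ridge map. Profiles are slices, so $N_n(\A) \geq N_n(\mathcal P)$. Conversely, a network over $\A$ is either affine or of the form $\gamma \circ g \circ \pi$, where $g$ is a network over $\mathcal P$ of no greater depth. In the second case its fixed point set is homeomorphic to that of $\pi \circ \gamma \circ g$. So $N_n(\A) \leq N_n(\mathcal P)$, and Theorem \ref{thm:main} gives the last assertion.
\end{proof}

\section{Examples} \label{sec:examples}

The first two examples place some familiar functions in the classification. The other three show that the rate, the constant and the continuity hypothesis in Theorem \ref{thm:main} cannot be improved.

\begin{example} \label{eg:power}
For $p>0$, let $f(x) = \max(x,0)^p$. This is a ramp with core $(0,\infty)$, and
\[ \chi_f(x, e^{2t} x) = \left( \frac{p \sinh t}{\sinh pt} \right)^2. \]
By Lemma \ref{lem:chi}, $f \in \F_-$ exactly when $p \geq 1$, and $f \in \F_+$ exactly when $p \leq 1$. The ReLU function, $p=1$, lies in both classes. \cite{CHT} show that $\tanh$ and the ELU function are nowhere coexpanding, so case (2) covers every network which mixes these two with ReLU. For $p = 1/2$ the optimal bound is five. Networks which mix this function with $\tanh$ admit no bound, since $\tanh \notin \F_+$ by Lemma \ref{lem:corner}.
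\end{example}

\begin{example}
\cite{CHT} show that $\tanh(4x) + \tanh(x/4)$ is not nowhere coexpanding, and exhibit a network over it with five fixed points. By Lemmas \ref{lem:chi} and \ref{lem:corner}, this function falls under case (4). So does $f(x) = x^3$, since $\chi_f(-1,1) = 9$ and $\chi_f(0,1) = 0$. Thus one critical point can destroy the bound, even for a homeomorphism whose Schwarzian derivative is negative wherever it is defined.
\end{example}

\begin{example} \label{eg:leaky}
The linear rate in case (4) is optimal. Consider the leaky ReLU function $f(x) = \max(x,\lambda x)$, where $0<\lambda<1$. As $t \downarrow 0$, we have $\chi_f(-1,t) \to 1/\lambda$ and $\chi_f(-t,1) \to \lambda$, so $f$ lies in neither class. A network of depth $n$ over $\{f\}$ is piecewise affine with at most $n+1$ pieces, because each layer adds at most one corner. Therefore $cn \leq N_n(\{f\}) \leq n+1$.
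\end{example}

\begin{example}
The constant in case (4) cannot be chosen independently of $\A$. For small $\eps>0$, let $f$ be the ramp with core $(-1,1)$ on which
\[ f(x) = x + \eps (x^3 - x^5). \]
Its Schwarzian derivative $S_f(x) = \eps(6 - 60x^2) + O(\eps^2)$ takes both signs. The expansion $\chi_f(x,y) = 1 + \frac16 S_f(x) (y-x)^2 + o((y-x)^2)$ shows that $f$ lies in neither class. We claim that, for any given $n$, we have $N_n(\{f\}) \leq 7$ once $\eps$ is small enough.

Write a non-constant network of depth $m$, where $1 \leq m \leq n$, as $g = A \circ h_m \circ \cdots \circ h_1$. Here $h_i = B_i^{-1} \circ f \circ B_i$, and $A$ and the $B_i$ are non-constant affine functions. After conjugating by a dilation, the slopes $b_i$ of the $B_i$ satisfy $\max |b_i| = 1$. On the core of $h_i$, we have $h_i' = 1 + O(\eps)$, the derivatives of orders two to four are $O(\eps)$, and $h_i^{(5)} = -120 \eps b_i^4$. By \eqref{eq:core} and the chain rule,
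\[ (h_m \circ \cdots \circ h_1)^{(5)} = -120 \eps \sum_{i=1}^m b_i^4 + O(\eps^2) \quad \text{on } J_g, \]
with an implied constant depending only on $n$. For small $\eps$ this never vanishes, so $g$ has at most five fixed points in $J_g$ by Rolle's theorem. It has at most two outside $J_g$.
\end{example}

\begin{example}
Continuity is needed. For an integer $k \geq 1$, the step function $f(x) = \min(k, \max(1, \lfloor x \rfloor))$ has exactly $k$ fixed points, and every network of positive depth over it takes at most $k$ values. Without continuity, then, every positive integer occurs as an optimal bound.
\end{example}

\section{Conclusions}

Whether compositions of a set of functions with affine functions have boundedly many components of fixed points is decided by an inequality on four points at a time. In the language of machine learning, Theorem \ref{thm:main} identifies all continuous activation functions for which additional depth eventually stops adding fixed points to a network of width one. For these, the maximum is already reached at depth two. The restriction disappears at larger widths: a non-affine activation function applied to each coordinate of $\R^d$, with $d \geq 2$, is neither affine nor a ridge map, so Theorem \ref{thm:higher} gives exponential growth.

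We have not determined the rate of growth for each individual ramp in case (4). It is linear in Example \ref{eg:leaky}, and it would be interesting to know which rates occur for analytic functions. The symmetrisation \eqref{eq:double} uses decreasing affine functions, so networks with only positive weights would need a separate classification.

\end{document}
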